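# WEAK SOURCES MIMIC NOISE CORRELATION: LIMITS OF EIGENVALUE-BASED INFERENCE UNDER UNKNOWN COLORED ARMA NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An array of $N$ sensors records $T$ snapshots of finitely many sources in Gaussian noise that is white in space and ARMA in time. A source creates an isolated sample eigenvalue when its power exceeds a threshold $p_{\lim}$. We ask what the eigenvalues reveal about weaker sources when the noise correlation is unknown. Suppose that $N/T\to c\ne1$ and that the noise spectrum is positive and not constant. We show that sources below $p_{\lim}$ can be traded for a change of order $1/T$ in the noise autocovariances up to lag $q$. For the best such change, the joint law of all the eigenvalues moves asymptotically by $e^{-\Theta(q)}$ in total variation. Hence an eigenvalue test that keeps its level under all such changes has asymptotic power at most that level below $p_{\lim}$. White noise is an exception. We also show that adding independent noise can lower $p_{\lim}$, and that the supremum of the gain is the factor $1+\sqrt c$.

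**Index Terms**— Random matrix theory, correlated noise, source detection, spiked models, Dyson Brownian motion.

## 1. INTRODUCTION

Suppose that $N$ sensors collect $T$ snapshots, with $N$ and $T$ large and comparable, and that the noise has an unknown temporal correlation. The receiver must decide whether sources are present and estimate their powers. No recording of the noise alone is available.

Vinogradova, Couillet and Hachem [1], [2] showed that both tasks can be carried out from the eigenvalues of the sample covariance matrix. Their procedures apply to sources whose power exceeds a threshold $p_{\lim}$ set by the noise spectrum. Weaker sources create no isolated eigenvalue, but they still displace the bulk eigenvalues slightly.

It is known that this displacement can be exploited. For white noise, even of unknown level, Onatski, Moreira and Hallin [4] obtained tests with nontrivial power below the threshold; see also [5]. In a spiked covariance model whose noise eigenvalues are known up to scale, Dobriban [6] derived the optimal linear spectral statistics. He found that they can be especially powerful when the noise eigenvalues are widely spread, as for autoregressive noise, and presented this as a step toward the case of an unknown spectrum. One might therefore expect the detector of [1] to be improvable.

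We show that, for colored noise with a positive spectrum, the improvement is lost once the autocovariances are uncertain at the scale $1/T$. A suitable change of $q+1$ of them reproduces the joint eigenvalue law of the weak sources up to an asymptotic error exponentially small in $q$. No change of these lags does better than exponentially. Away from the threshold, the eigenvalue ratio test of [1] is thus asymptotically optimal among eigenvalue tests that tolerate this uncertainty. Procedures that use known steering vectors, or that estimate the Toeplitz covariance and whiten as in [3], are outside this class, and no limit is claimed for them.

This gives $p_{\lim}$ an operational meaning, so we also ask how it depends on the noise. Hong, Balzano and Fessler [7] studied how unequal noise variances affect principal components, and Ferreira and Metz [8] reported a non-monotone threshold in a Wigner model. We find the sharp bound on the benefit of added noise. It follows that a source invisible to all the tests above can become reliably detectable in a louder noise.

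The proof uses the coupling of Dyson Brownian motions of [9], applied to singular values in [10], and a Nash-type energy argument in the spirit of [11]. Here these tools reduce a total variation bound to an approximation problem for Cauchy integrals.

Section 2 recalls the random matrix results that we need and sets up the model. Section 3 states the results, and Section 4 proves them.

## 2. BACKGROUND ON RMT AND SYSTEM MODEL

### 2.1. Background

Let $W$ be $N\times T$ with i.i.d. $\mathcal{CN}(0,1/T)$ entries, let $R$ be positive definite, and put
$$V=WR^{1/2},\qquad Q(z)=(VV^H-z)^{-1},\qquad \tilde Q(z)=(V^HV-z)^{-1}.$$
Write $n=\min(N,T)$ and $n'=\max(N,T)$. The vector of the $n$ singular values of a matrix, in decreasing order, is denoted by $\sigma(\cdot)$. If $N/T\to c$, the extreme singular values of $W$ tend to $|1-\sqrt c|$ and $1+\sqrt c$ [19].

For a probability measure $\nu$ with compact support in $(0,\infty)$, define
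$$G(\omega)=\int\frac{\nu(dt)}{\omega-t},\qquad \Psi(\omega)=\int\frac{t^2\,\nu(dt)}{|\omega-t|^2},\qquad h(\omega)=c\omega+\int\frac{t\omega}{\omega-t}\,\nu(dt).$$

**Theorem 1** ([12], [13]). *For $z\in\mathbb C_+$, the equation $h(\omega)=z$ has a unique solution $\omega(z)\in\mathbb C_+$. The function $m=-1/(c\omega)$ is the Stieltjes transform of a probability measure $\mu$, and extends continuously to $\mathbb R\setminus\{0\}$. The measure $\mu$ has mass $(1-1/c)_+$ at zero and density $\Im m/\pi$ elsewhere. A real $x\neq0$ lies outside $\operatorname{supp}\mu$ if and only if $x=h(\omega)$ for a real $\omega\notin\operatorname{supp}\nu$ with $\Psi(\omega)<c$, and then $\omega=\omega(x)$. If $N/T\to c$ and the eigenvalue distribution of $R$ tends to $\nu$, that of $VV^H$ tends to $\mu$.*

We set $\omega(\bar z)=\overline{\omega(z)}$. Taking imaginary parts in $h(\omega)=z$ gives
$$\Im z=\big(c-\Psi(\omega(z))\big)\,\Im\omega(z).\tag{1}$$
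A subscript $T$ on these objects means that they are computed from $c_T=N/T$ and the eigenvalue distribution $\nu_T$ of $R$.

**Theorem 2** (from [14]). *Suppose that $N/T\to c\ne1$ and that the spectrum of $R$ stays in a compact subset of $(0,\infty)$. With probability tending to one, the nonzero eigenvalues of $VV^H$ lie within $T^{-1/5}$ of $\operatorname{supp}\mu_T\setminus\{0\}$. For nonreal $z$ in a compact subset of $\mathbb C\setminus\{0\}$,*
$$\big\|\mathbb E\tilde Q(z)-z^{-1}\omega_T(z)(R-\omega_T(z))^{-1}\big\|\le CT^{-1}|\Im z|^{-5}.\tag{2}$$

These are Theorems 2.1 and 2.8 of [14] for the Hermitian dilation of $V$. In the notation of that paper, $\sigma(X)=O(1)$ and $\sigma_*(X)\le v(X)=O(T^{-1/2})$, and the Dyson equation of the free model reduces to $h_T(\omega)=z$. Singular values near zero are excluded because $c\ne1$.

Changing one row of $V$ changes $\tilde Q$ by a matrix of rank at most two. For deterministic $M$, the Efron–Stein inequality therefore gives
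$$\operatorname{Var}\big(T^{-1}\operatorname{tr}M\tilde Q(z)\big)\le C\|M\|^2T^{-1}|\Im z|^{-2}.\tag{3}$$

### 2.2. System model

Throughout, $N/T\to c\in(0,\infty)\setminus\{1\}$. Let $\mathcal T(f)$ be the $T\times T$ Toeplitz matrix formed from the Fourier coefficients of a $1$-periodic function $f$. As in [1], the observation is
$$Y=HP^{1/2}X^H+W\,\mathcal T(S)^{1/2}.\tag{4}$$

- The *configuration* $p=(p_1\ge\dots\ge p_K>0)$ is fixed, and $P=\operatorname{diag}(p)$. We write $p=\emptyset$ when $K=0$.
- The $N\times K$ matrix $H$ is deterministic and $H^HH\to I_K$. Steering vectors of a uniform linear array at distinct spatial frequencies are an example.
- The $T\times K$ matrix $\sqrt T X$ is independent of $W$. Its entries are i.i.d. with mean zero, variance one and finite eighth moment.
- The noise spectrum is $S(u)=|\psi(e^{2\pi iu})|^2$, where $\psi$ is rational with no zero or pole on the unit circle. We call such an $S$ a *positive ARMA spectrum*.

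The joint law of the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ of $YY^H$ is denoted by $\mathbb P_T(p,S)$.

Let $I=[S_-,S_+]$ be the range of $S$, and let $\nu$ be the law of $S(u)$ for uniform $u$. The eigenvalues of $\mathcal T(S)$ lie in $I$, and their distribution tends to $\nu$ [15]. Since $S$ is Lipschitz,
$$\nu([t-\ell,t+\ell])\ge\min(1,\ell/C)\qquad(t\in I,\ \ell>0).\tag{5}$$
Hence $\Psi=\infty$ on $I$, and $G(\omega)\to\infty$ as $\omega\downarrow S_+$. The equation $\Psi=c$ has exactly two real solutions, $\omega_-<S_-$ and $\omega_+>S_+$. By Theorem 1, $\operatorname{supp}\mu\setminus\{0\}=[a,b]$, where $a=h(\omega_-)>0$ and $b=h(\omega_+)$. In this notation, the threshold of [1] is
$$p_{\lim}(S)=c/G(\omega_+).\tag{6}$$
If $p_1>p_{\lim}(S)$, then $\hat\lambda_1$ converges to a limit larger than $b$ [1, Prop. 2], [2, Th. 2]. We call $p$ *subcritical* if all its powers are smaller than $p_{\lim}(S)$. This includes $p=\emptyset$.

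## 3. SOURCE DETECTION AND POWER ESTIMATION BELOW THE THRESHOLD

### 3.1. Joint behavior of the eigenvalues

Let $\mathcal U_q$ be the space of real trigonometric polynomials of degree at most $q$. For $U\in\mathcal U_q$ and large $T$, the function $S+U/T$ is again a positive ARMA spectrum. Its autocovariances differ from those of $S$ by $O(1/T)$ up to lag $q$, and agree with them at larger lags. Put
$$d_T(U)=d_{\rm TV}\big(\mathbb P_T(p,S),\ \mathbb P_T(p',S+U/T)\big).$$

**Theorem 3.** *In the model of Section 2.2, let $p\neq p'$ be subcritical configurations.*

1. *If $S$ is not constant, there is $A=A(S,c,p,p')$ such that, for every $q\ge0$,*
$$A^{-1}e^{-Aq}\ \le\ \inf_{U\in\mathcal U_q}\liminf_{T\to\infty}d_T(U)\ \le\ \inf_{U\in\mathcal U_q}\limsup_{T\to\infty}d_T(U)\ \le\ Ae^{-q/A}.$$
2. *If $S$ is constant, $\liminf_Td_T(U)$ is bounded below by a positive number independent of $q$ and $U$.*

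Taking $p'=\emptyset$, a number of lags of order $\log(1/\epsilon)$ is necessary and sufficient to imitate the sources to accuracy $\epsilon$ in colored noise. The imitating covariance is within $O(1/T)$ of $\mathcal T(S)$ in operator norm, so no spike has been hidden in it.

### 3.2. Source detection

Consider a sequence of possibly randomized tests based on $\hat\lambda_1,\dots,\hat\lambda_N$. We call it *blind of level $\alpha$ at $S$* if, for every real trigonometric polynomial $U$, its rejection probability under $\mathbb P_T(\emptyset,S+U/T)$ has upper limit at most $\alpha$. This holds, for example, if the asymptotic level is uniform over the ARMA spectra in some $C^k$ neighborhood of $S$. The test may otherwise depend on $S$ in any way.

**Proposition 1.** *In the model of Section 2.2, let $S$ be nonconstant.*

1. *If $p_1<p_{\lim}(S)$, every test that is blind of level $\alpha$ at $S$ has power at most $\alpha+o(1)$ under $\mathbb P_T(p,S)$.*
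2. *Fix $L\ge K$. The test that rejects when $\max_{1\le k\le L}\hat\lambda_k/\hat\lambda_{k+1}>1+1/\log T$ is blind of level $0$. Its power tends to one if $p_1>p_{\lim}(S)$.*

The test in item 2 is that of [1] with a vanishing margin. Randomized to level $\alpha$, it is asymptotically most powerful among blind tests whenever $p_1\neq p_{\lim}(S)$.

### 3.3. Power estimation

A receiver that sees no isolated eigenvalue may wish to certify that any source present is very weak. The next result shows that it cannot certify a bound below $p_{\lim}$.

**Proposition 2.** *In the setting of Proposition 1, let $\bar p_T$ be a function of the eigenvalues. Suppose that the event $\{\bar p_T\ge p_1\}$ has probability at least $1-\alpha-o(1)$ under $\mathbb P_T((p_1),S+U/T)$, for every $p_1<p_{\lim}(S)$ and every real trigonometric polynomial $U$. Then, for every such $p_1$, the same event has probability at least $1-\alpha-o(1)$ under the pure noise law $\mathbb P_T(\emptyset,S)$.*

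### 3.4. Louder noise

**Proposition 3.** *If $S\le S'$ are positive ARMA spectra, then*
$$p_{\lim}(S')>\frac{p_{\lim}(S)}{1+\sqrt c}.$$
*The constant is sharp. Indeed, the moving average spectra*
$$S_k(u)=\cos^{2k}(\pi u)+\frac1k,\qquad S'_k(u)=S_k(u)+\frac{\sqrt c}{1+\sqrt c}\big(1-\cos^{2k}(\pi u)\big)$$
*satisfy $p_{\lim}(S_k)\to c$ and $p_{\lim}(S_k')\to c/(1+\sqrt c)$ as $k\to\infty$.*

Fix a power between these two limits and a large $k$. By Proposition 1, the source is invisible to every blind test in the noise $S_k$. After an independent high-pass noise is added, it is detected with probability tending to one.

## 4. PROOFS

The positive constants $\kappa$ and $C$ may change from line to line. They never depend on $T$, $q$ or $U$, although $O_P$ and $o_P$ terms may depend on $U$. We write "w.h.p." for "with probability tending to one", and set $\varepsilon_T=(\log T)^{-3}$.

### 4.1. The noise eigenvalues

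**Lemma 1.** *Fix $U$, $\tau\in[0,S_-/2]$ and a large $C_0$. Let $R=\mathcal T(S-\tau+U/T)$, $x=\sigma(V)$ and $\hat m=N^{-1}\operatorname{tr}Q$. For large $T$, the set $\operatorname{supp}\mu_T\setminus\{0\}$ is an interval $[a_T,b_T]\subset[\kappa,C]$. The following hold w.h.p., with constants independent of $\tau$.*

*(a) Every $x_i^2$ is within $T^{-1/5}$ of $[a_T,b_T]$.*

*(b) $|\hat m(z)-m_T(z)|\le T^{-1/20}$ whenever $C_0^{-1}\le\Re z\le C_0$ and $\varepsilon_T^{10}\le\Im z\le1$.*

*(c) Every point of $[a_T,b_T]$ is within $\varepsilon_T^2$ of some $x_i^2$.*

*(d) For all $i$ and all $\eta\in[\varepsilon_T,\kappa]$,*
$$\sum_{j}\frac1{(x_i-x_j)^2+\eta^2}\ge\kappa T\eta^{-1/2}.$$

*Proof.* By (5), there is $\kappa_0>0$ such that
$$(S_-/2)^2\int\frac{\nu(dt)}{(|t-t_0|+\kappa_0)^2}>2c\qquad\text{for all }t_0\in I.$$
The integrands are equicontinuous. So, for large $T$, we have $\Psi_T>c_T$ on the complex $\kappa_0$-neighborhood of $I-\tau$. On the real line, $\Psi_T$ is monotone on each side of this neighborhood. Theorem 1 then gives a single interval $[a_T,b_T]$, whose endpoints converge to those for $S-\tau$. The latter lie between $(S_-/2)(1-\sqrt c)^2$ and $S_+(1+\sqrt c)^2$. Item (a) follows from Theorem 2.

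For (b), take the normalized trace in (2), and use $T^{-1}\operatorname{tr}\tilde Q=c_T\hat m-(1-c_T)/z$. Apply (3) and Chebyshev's inequality, with threshold $T^{-1/10}$, on a grid of mesh $T^{-1/10}$. Both $\hat m$ and $m_T$ are $\varepsilon_T^{-20}$-Lipschitz in this region, which gives (b).

Next put $D(z)=c_T-\Psi_T(\omega_T(z))$, which is positive on $\mathbb C_+$ by (1). Thus $\omega_T(z)$ stays at distance at least $\kappa_0$ from $I-\tau$, and $|\nabla\Psi_T|\le C$ there. Also
$$|h_T'(\omega_T)|=\Big|c_T-\int\frac{t^2\,\nu_T(dt)}{(\omega_T-t)^2}\Big|\ge D.$$
Hence $|\omega_T'|\le1/D$, and $D^2$ is $C$-Lipschitz on $\mathbb C_+$. By (1), $D$ tends to zero at the real points where $\mu_T$ has positive density, and these are dense in $[a_T,b_T]$. If $\lambda$ is within $\eta\le1$ of that interval, it follows that $D(\lambda+i\eta)\le C\sqrt\eta$. Since $z=c_T\omega_T+O(1)$, we obtain
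$$\Im m_T(\lambda+i\eta)=\frac{\eta}{c_T|\omega_T|^2D}\ge\kappa\sqrt\eta.\tag{7}$$

If (c) failed at $\lambda$, we would have $\Im\hat m(\lambda+i\varepsilon_T^{10})\le\varepsilon_T^6$. This contradicts (b) and (7).

For (d), apply (b) and (7) at $x_i^2+i\eta$. The zero eigenvalues contribute at most $C\eta$ to $\Im\hat m$. For small $\eta$ this leaves
$$\sum_{j\le n}\frac1{(x_i^2-x_j^2)^2+\eta^2}\ge\kappa N\eta^{-1/2}.$$
Finally, $|x_i^2-x_j^2|\ge\kappa|x_i-x_j|$. ∎

### 4.2. Displacement of the eigenvalues

With $G$ computed from $S$, define
$$F_p(w)=\sum_{k=1}^K\log\Big(1-\frac{p_k}cG(w)\Big),\qquad F_U(w)=\int_0^1\frac{U(u)}{S(u)-w}\,du .$$
Let $\theta_k>S_+$ solve $p_kG(\theta_k)=c$. Each logarithm has imaginary part in $(0,\pi)$ on $\mathbb C_+$ and vanishes at infinity. Its Herglotz representation gives
$$F_p(w)=\int_{S_-}^{\theta_1}\frac{\xi_p(t)}{t-w}\,dt,\qquad 0\le\xi_p\le K,\qquad \xi_p(t)=\#\{k:\theta_k>t\}\ \text{ for }t>S_+ .\tag{8}$$
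For $p=\emptyset$, both $F_p$ and $\xi_p$ are zero. For two vectors $x,y$ and large $|z|$, put
$$\ell_{y,x}(z)=\sum_i\log\frac{z-y_i^2}{z-x_i^2}.$$

**Lemma 2.** *Let $\tau\in[0,S_-/2]$, and suppose that all powers in $p$ are below $p_{\lim}(S-\tau)$. Put*
$$V_U=W\mathcal T(S-\tau+U/T)^{1/2},\qquad x=\sigma(V_0),\qquad y=y(p,U)=\sigma(HP^{1/2}X^H+V_U).$$
*Then $\|y-x\|_1=O_P(1)$ and $\|y-x\|_\infty=o_P(\varepsilon_T)$. Moreover, for every sufficiently large $r$, independent of $U$,*
$$\sup_{|z|=r}\big|\ell_{y,x}(z)-(F_p+F_U)(\omega(z)+\tau)\big|=o_P(1),$$
*where $\omega$ is computed from $S-\tau$.*

*Proof.* We treat the change of noise first and the sources second.

*Change of noise.* Let $R=\mathcal T(S-\tau)$. Its spectrum is bounded away from zero, so $\|V_U-V_0\|=O_P(1/T)$. This gives both norm bounds for $\sigma(V_U)-x$. We have
$$V_UV_U^H-V_0V_0^H=T^{-1}W\mathcal T(U)W^H,\qquad W^HQW=R^{-1/2}(I+z\tilde Q)R^{-1/2},$$
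where the resolvents are those of $V_0$. For nonreal $z$ on the circle, (2) and (3) give
$$\ell_{\sigma(V_U),x}(z)=\tfrac1T\operatorname{tr}\mathcal T(U)W^HQW+O_P(1/T)=\tfrac1T\operatorname{tr}\mathcal T(U)(R-\omega(z))^{-1}+o_P(1).$$
The last trace tends to $F_U(\omega(z)+\tau)$, by Szegő's theorem for products of Toeplitz matrices [15].

*Addition of the sources.* Now let $Q,\tilde Q$ and the quantities with subscript $T$ refer to $V_U$. Put $B=XP^{1/2}$ and $z=\zeta^2$. The determinant lemma for the Hermitian dilation, as in [17], gives
$$\prod_i\frac{z-y_i^2}{z-\sigma_i(V_U)^2}=\det\begin{bmatrix}I+B^HV_U^HQH&\zeta B^H\tilde QB\\ \zeta H^HQH&I+H^HQV_UB\end{bmatrix}.\tag{9}$$
Let $E_T$ be the union of the circle $|z|=r$ and the set of real points of $[C_0^{-1},C_0]$ at distance at least $\varepsilon_T^2$ from $[a_T,b_T]$. On the event of Lemma 1, both resolvents have norm at most $2\varepsilon_T^{-2}$ on $E_T$.

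The law of $V_U$ is invariant under unitary matrices acting on the left, and $X$ is independent of $V_U$. On that event, the entries of
$$H^HQH-\hat m\,H^HH,\qquad B^H\tilde QB-(T^{-1}\operatorname{tr}\tilde Q)P,\qquad H^HQV_UB,\qquad B^HV_U^HQH$$
therefore have second moments at most $C\varepsilon_T^{-4}/T$. The grid argument of Lemma 1 shows that they are $o_P(1)$ uniformly on $E_T$.

Also $\hat m-m_T=o_P(1)$ uniformly on $E_T$. On the circle this follows from Theorem 1. At the other points, apply Lemma 1(b) at $z+i\varepsilon_T^{10}$ and use the derivative bound $C\varepsilon_T^{-4}$. The function $m_T$ is bounded on $E_T$, because $|z|=|h_T(\omega_T)|\le C|\omega_T|$. Since $m_T\,(c_Tzm_T+c_T-1)=G_T(\omega_T)/c_T$, expression (9) equals
$$\prod_k\big(1-p_kG_T(\omega_T(z))/c_T\big)+o_P(1)\tag{10}$$
uniformly on $E_T$.

For real $z<a_T$ we have $G_T(\omega_T(z))<0$. For $z>b_T$ we have $G_T(\omega_T(z))/c_T\le1/p_{\lim}(S-\tau)+o(1)$. The product in (10) is thus bounded away from zero at real points, and w.h.p. no $y_i^2$ lies in $E_T$.

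For large $C_0$, all $y_i^2$ lie in $[C_0^{-1},C_0]$ w.h.p. The upper bound is immediate. For the lower bound, project out the columns of $X$ if $N<T$, or those of $H$ if $N>T$. This removes the signal, leaves a rectangular Gaussian matrix with covariance bounded below, and does not increase the smallest singular value.

Thus every $y_i^2$ is within $\varepsilon_T^2$ of $[a_T,b_T]$. Rank-$K$ interlacing and Lemma 1(a),(c) give $\|y-\sigma(V_U)\|_\infty\le C\varepsilon_T^2$. Mirsky's inequality gives
$$\|y-\sigma(V_U)\|_1\le\|HB^H\|_{\rm nuclear}=\textstyle\sum_k\sqrt{p_k}+o_P(1).$$
For large $r$, both $\ell_{y,\sigma(V_U)}$ and $F_p(\omega+\tau)$ therefore have modulus less than one on the circle w.h.p. We may then take logarithms in (10), and add the two displacements. The convergence is uniform because $\ell_{y,x}$ has Lipschitz constant $O_P(1)$ on the circle. ∎

### 4.3. From power sums to total variation

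Let $Z(t)$ be an $N\times T$ matrix of independent complex Brownian motions of variance $t/T$. Given a random vector $y\in\mathbb R^n_+$ independent of $Z$, let $\mathcal K_t(y)$ be the unconditional law of $\sigma(\operatorname{diag}(y)+Z(t))$. Two such Gaussian matrices with deterministic $y,y'$ have relative entropy $T\|y-y'\|_2^2/t$. By Pinsker's inequality, for any coupling,
$$d_{\rm TV}\big(\mathcal K_t(y),\mathcal K_t(y')\big)\le\mathbb E\min\Big(1,\sqrt{T\|y-y'\|_2^2/(2t)}\Big).\tag{11}$$

**Lemma 3.** *Let $\tau\in(0,S_-/2]$ and $x=\sigma(W\mathcal T(S-\tau)^{1/2})$. Let $y,y'$ be random vectors with positive, strictly decreasing coordinates. Suppose that both are at $\ell^1$ distance $O_P(1)$ and $\ell^\infty$ distance $o_P(\varepsilon_T)$ from $x$. Suppose also that*
$$\Delta_k:=\sum_i\big(y_i^{2k}-y_i'^{\,2k}\big)=o_P(1)\qquad\text{for every }k\ge1.$$
*Then $d_{\rm TV}(\mathcal K_\tau(y),\mathcal K_\tau(y'))\to0$.*

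*Proof.* The singular values of a matrix plus $Z(t)$ do not collide, stay positive, and solve [16]
$$dx_i=\frac{d\beta_i}{\sqrt{2T}}+\frac1{2T}\Big[\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)+\frac{n'-n+1/2}{x_i}\Big]dt .$$
Start three solutions from $x$, $y$ and $y'$. Drive them by the same standard Brownian motions $\beta_i$, independent of the initial data. The difference $\delta=y-y'$ satisfies
$$2T\dot\delta_i=-\sum_{j\ne i}\Big[\frac{\delta_i-\delta_j}{(y_i-y_j)(y_i'-y_j')}+\frac{\delta_i+\delta_j}{(y_i+y_j)(y'_i+y'_j)}\Big]-\frac{n'-n+1/2}{y_iy_i'}\,\delta_i .\tag{12}$$
The matrix of this system is symmetric and diagonally dominant, with negative diagonal. So the $\ell^1$, $\ell^2$ and $\ell^\infty$ distances between any two solutions are nonincreasing.

By tightness, it suffices to work on the event that $\|\delta(0)\|_1\le L$ and that $y(0),y'(0)$ are within $\varepsilon_T$ of $x(0)$ in $\ell^\infty$, for each fixed $L$. These bounds then hold at all times. Put $e(t)=T\|\delta(t)\|_2^2$. By the Markov property and (11), it is enough to prove that $e(\tau/2)=o_P(1)$.

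*Step 1: an energy inequality.* Call $t$ *good* if the coordinates of $x(t)$ lie in $[\kappa,C]$ and satisfy Lemma 1(d). The vector $x(t)$ has the law of $\sigma(W\mathcal T(S-\tau+t)^{1/2})$. By Lemma 1 and Fubini's theorem, the other times in $[0,\tau/2]$ have Lebesgue measure $o_P(1)$.

For $\eta\in[\varepsilon_T,\kappa]$, put $k_{ij}=((x_i-x_j)^2+\eta^2)^{-1}$. Then
$$0<(y_i-y_j)(y_i'-y_j')\le(|x_i-x_j|+2\eta)^2\le5/k_{ij}\qquad(i\neq j).$$
Equation (12) gives $\dot e\le-\frac1{10}\sum_{i,j}k_{ij}(\delta_i-\delta_j)^2$. Expanding the square, at good times we obtain
$$\dot e\le-\kappa_1\eta^{-1/2}e+|\Theta_\eta|,\qquad \Theta_\eta=\sum_{i,j}k_{ij}\delta_i\delta_j,\qquad|\Theta_\eta|\le L^2\eta^{-2},\tag{13}$$
for a constant $\kappa_1>0$. At the other times, $\dot e\le0$.

*Step 2: $e(\tau/4)$ is bounded.* Let $M=2L^2/\kappa_1$. While $e\ge M\eta^{-3/2}$, inequality (13) gives $\dot e\le-\frac12\kappa_1\eta^{-1/2}e$ at good times.

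Since $e(0)\le TL^2$, an amount $O(\varepsilon_T^{1/2}\log T)=o(1)$ of good time brings $e$ below $M\varepsilon_T^{-3/2}$. If $2\eta\le\kappa$, a further amount $C\sqrt\eta$ brings it from $M\eta^{-3/2}$ down to $M(2\eta)^{-3/2}$. Sum these times over the values $\eta=2^j\varepsilon_T$ below a fixed $\eta_0$. The total is at most $C\sqrt{\eta_0}+o(1)$, which is less than $\tau/8$ for small $\eta_0$. Hence $e(\tau/4)\le M\eta_0^{-3/2}$ w.h.p.

*Step 3: the power sums stay close.* Put $M_k=\sum_iy_i^{2k}$, so that $M_0=n$. Itô's formula gives
$$dM_k=k\sqrt{2/T}\sum_iy_i^{2k-1}d\beta_i+\frac kT\Big(n'M_{k-1}+\sum_{j=1}^{k-1}M_jM_{k-1-j}\Big)dt,$$
and the same holds for $y'$. Doob's inequality for $\|Z(t)\|$ shows that $\sup_{t\le\tau}x_1(t)=O_P(1)$, so we may stop the processes when $x_1$ reaches a large constant.

The martingale part of $\Delta_k(t)$ then has quadratic variation $O(L^2/T)$, and its drift is $O(\sum_{1\le j<k}|\Delta_j|)$. By induction on $k$, we get $\sup_{t\le\tau/2}|\Delta_k(t)|=o_P(1)$.

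The mean value theorem gives $\Delta_k=2k\sum_ix_i^{2k-1}\delta_i+O(L\varepsilon_T)$. For fixed $\eta$, the kernel $((s-s')^2+\eta^2)^{-1}$ is a uniform limit on $[\kappa,C]^2$ of polynomials that are odd in each variable. Since $\|\delta\|_1\le L$, it follows that $\Theta_\eta=o_P(1)$ uniformly over good times.

*Step 4.* Integrate (13) over $[\tau/4,\tau/2]$ with $\eta$ fixed. This gives
$$e(\tau/2)\le e(\tau/4)\exp\big(-\kappa_1\eta^{-1/2}\tau/8\big)+o_P(1).$$
Step 2 and the limit $\eta\to0$ finish the proof. ∎

### 4.4. The upper bound in Theorem 3

We use the two-constants theorem [18] in the following form. Suppose that $f$ is analytic on a domain, bounded there by $M$, and bounded by $\gamma\le M$ on a nondegenerate segment in the domain. Then $|f|\le\gamma^\rho M^{1-\rho}$ on any given compact subset, where $\rho\in(0,1)$ depends only on the three sets.

The quantity $p_{\lim}(S-\tau)$ is continuous at $\tau=0$. Fix $\tau\in(0,S_-/2]$ so small that it exceeds all the powers in $p$ and $p'$. In this subsection, $\omega,m,\mu,\Psi,a,b$ refer to $S-\tau$.

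Put $F=F_p-F_{p'}$ and $\xi=\xi_p-\xi_{p'}$. Let $J=[S_-,\theta]$, where $\theta$ is the largest $\theta_k$ of the two configurations. By the choice of $\tau$, we have $\Psi>c$ on $J-\tau$. By (1), all values of $w(z)=\omega(z)+\tau$, including boundary values, are at distance at least some $2\varrho>0$ from $J$. Let $\Omega=\{w:\operatorname{dist}(w,J)\ge\varrho\}$.

*Step 1: choice of the noise.* We claim that some $U\in\mathcal U_q$ satisfies
$$\gamma:=\sup_\Omega|F-F_U|\le Ce^{-\kappa q}.\tag{14}$$
Consider the continuous complex functions on $\Omega$ that vanish at infinity. By the Hahn–Banach theorem, it suffices to bound $\Lambda(F)$ for each real linear functional $\Lambda$ of norm at most one on this space that annihilates every $F_U$ with $U\in\mathcal U_q$.

Write $\Lambda=\Re\int\cdot\,d\chi$, where $\chi$ is a complex measure of total variation at most one. The function
$$f(t)=\frac12\int\frac{d\chi(w)}{t-w}+\frac12\int\frac{d\bar\chi(w)}{t-\bar w}$$
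is analytic and bounded by $2/\varrho$ within distance $\varrho/2$ of $J$. It satisfies
$$\Lambda(F_U)=\int_0^1U(u)f(S(u))\,du,\qquad\Lambda(F)=\int_J f(t)\xi(t)\,dt.$$
The Fourier coefficients of $f\circ S$ therefore vanish up to order $q$. Since $S$ is analytic, $f\circ S$ is analytic and bounded in a fixed strip, so its $j$th coefficient is at most $Ce^{-\kappa|j|}$. Hence $|f|\le Ce^{-\kappa q}$ on $I$.

As $S$ is not constant, $I$ is a nondegenerate segment. The two-constants theorem extends the bound to $J$, with a smaller $\kappa$. This proves (14).

*Step 2: the remaining displacement.* Put $\Phi=F-F_U$. The function $\Phi(w(z))$ is analytic off $[a,b]$, continuous up to each side of the cut, real on the rest of the real line, and zero at infinity. Since $\Im m=\Im\omega/(c|\omega|^2)$, Cauchy's formula gives
$$\Phi(w(z))=\int_{[a,b]}\frac{v(\lambda)}{\lambda-z}\,\mu(d\lambda),\qquad v=c|\omega|^2\,\frac{\Phi(w)-\Phi(\bar w)}{w-\bar w}.\tag{15}$$
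In the formula for $v$, both $\omega$ and $w$ are evaluated at $\lambda+i0$, and the quotient means $\Phi'(w)$ when $w$ is real.

The quotient has modulus at most $2\gamma/\varrho$. This is immediate if $\Im w\ge\varrho/2$. Otherwise it follows from Cauchy's estimate for $\Phi'$ on the segment $[\bar w,w]$. Thus $v$ is real and continuous, and $|v|\le C\gamma$. Extend it continuously to $\mathbb R$ with the same bound.

*Step 3: comparison of the laws.* With the notation of Lemma 2 and a common $W$, set $y=y(p,0)$ and $y''=y(p',U)$. Adding $Z(\tau)$ restores the white part of the noise. Therefore $\mathcal K_\tau(y)$ and $\mathcal K_\tau(y'')$ are the singular value laws corresponding to $\mathbb P_T(p,S)$ and $\mathbb P_T(p',S+U/T)$.

Let $y'$ be the decreasing rearrangement of the numbers
$$\big|y_i''^{\,2}+v(y_i''^{\,2})/N\big|^{1/2}.$$
Any ties or zeros are removed by an independent perturbation of size $T^{-2}$. The coordinates of $y''$ are bounded below w.h.p., so $\|y'-y''\|_\infty\le C\gamma/T+T^{-2}$ w.h.p. By (11),
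$$d_{\rm TV}\big(\mathcal K_\tau(y'),\mathcal K_\tau(y'')\big)\le C\gamma+o(1).\tag{16}$$

A first-order expansion and (15) give $\ell_{y',y''}(z)\to\Phi(w(z))$ in probability, uniformly on $|z|=r$. Lemma 2 gives the same limit for $\ell_{y,y''}$. Hence
$$\ell_{y,y'}(z)=-\sum_{k\ge1}\frac{\Delta_k}{kz^k}$$
tends to zero uniformly on the circle, and every $\Delta_k$ is $o_P(1)$. Lemma 3 applies to $y$ and $y'$. Together with (14) and (16), it yields $\limsup_Td_T(U)\le Ce^{-\kappa q}$. ∎

### 4.5. The lower bounds in Theorem 3

Now take $\tau=0$, keep the notation $F,\xi$, and define
$$\gamma_q=\inf_{U\in\mathcal U_q}\ \sup_{|z|=r}\big|(F-F_U)(\omega(z))\big|\le C.$$
Since $p\neq p'$, formula (8) shows that $\xi$ equals a nonzero integer on some open interval to the right of $S_+$. Thus $F$ jumps across that interval, whereas every $F_U$ is analytic and real there.

*Step 1: a lower bound on $\gamma_q$.* If $S$ is constant, every $F_U$ is a real multiple of $1/(S-w)$, and $F$ is not. Then $\gamma_q=\gamma_0>0$ for all $q$.

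Suppose now that $S(u)=s(e^{2\pi iu})$ with $s$ rational and nonconstant. Except for finitely many $w$, the roots $\zeta_i(w)$ of $s(\zeta)=w$ are simple, finite and nonzero, and
$$\frac1{s(\zeta)-w}=\frac1{s(\infty)-w}+\sum_i\frac1{s'(\zeta_i)(\zeta-\zeta_i)}.$$
The first term is zero if $s(\infty)=\infty$. Expanding on the unit circle shows that $F_U(w)$ is locally a linear combination of that term and of the functions $\zeta_i^{\,j-1}/s'(\zeta_i)$ with $|j|\le q$.

All the $\zeta_i$ are meromorphic on one compact connected Riemann surface $\mathcal R$, namely that of the splitting field of $s(\zeta)-w$ over $\mathbb C(w)$. So a germ of $F_U$ extends meromorphically to $\mathcal R$. Its poles lie in a fixed finite set $\mathcal P$ and have order at most $C(q+1)$.

Fix a small closed disc $\mathcal D\subset\mathbb C_+\cap\omega(\{|z|>r\})$ that avoids the branch points and the projection of $\mathcal P$, and lift it to $\mathcal R$. Let $g$ be the Green function of $\mathcal R\setminus\mathcal D$. Then
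$$\log|F_U|-C(q+1)\sum_{\mathfrak p\in\mathcal P}g(\cdot,\mathfrak p)$$
is subharmonic on $\mathcal R\setminus\mathcal D$, and so is at most $\log\sup_{\mathcal D}|F_U|$. This is the usual Bernstein–Walsh argument.

Suppose that $|(F-F_U)\circ\omega|\le\gamma\le1$ on the circle. By the maximum principle, $|F-F_U|\le\gamma$ on $\mathcal D$, and hence $|F_U|\le C$ there. Choose a point $t_0$ in the interval where $F$ jumps. Join it to $\mathcal D$ through the upper half-plane, choosing $t_0$ and the path to avoid the exceptional points.

On a fixed thin neighborhood of this path, $F$ continues analytically from above, and the preceding bound gives $|F-F_U|\le C^{q+1}$. The two-constants theorem yields
$$\pi\le|\Im(F-F_U)(t_0+i0)|\le\gamma^\rho\,C^{(q+1)(1-\rho)}.$$
Therefore $\gamma_q\ge e^{-C(q+1)}$.

*Step 2: a separating statistic.* By the Hahn–Banach theorem, there is a complex measure $\chi$ on $|z|=r$, of total variation at most one, such that
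$$\Re\int F\circ\omega\,d\chi=\gamma_q,\qquad\Re\int F_U\circ\omega\,d\chi=0\quad(U\in\mathcal U_q).$$
Put $\phi(s)=\Re\int\log(1-s^2/z)\,d\chi(z)$ for $0\le s\le\sqrt{r/2}$, and continue $\phi$ as a constant. Its Lipschitz constant is bounded independently of $q$. Let $\Gamma(y)=\sum_i\phi(y_i)$.

By Mirsky's inequality, $\Gamma(x)$ is a $C$-Lipschitz function of the standard Gaussian matrix $\sqrt TW$. Its variance is therefore at most $C$. Put $\Gamma_0=\Gamma(x)+\Re\int F_{p'}\circ\omega\,d\chi$. Lemma 2 gives, for each $U\in\mathcal U_q$,
$$\Gamma(y(p,0))=\Gamma_0+\gamma_q+o_P(1),\qquad\Gamma(y(p',U))=\Gamma_0+o_P(1).$$
By Chebyshev's inequality and the pigeonhole principle, some interval $[l_T,l_T+\gamma_q/2]$ contains $\Gamma_0$ with probability at least $\kappa\gamma_q$. The probabilities of $\{\Gamma\le l_T+3\gamma_q/4\}$ under the two laws then differ by at least $\kappa\gamma_q-o(1)$. Thus $\liminf_Td_T(U)\ge\kappa\gamma_q$, and Step 1 gives both lower bounds. ∎

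### 4.6. Proofs of the propositions

*Proposition 1.* For every $U$, the power of a blind test is at most $\alpha+d_T(U)+o(1)$, where $p'=\emptyset$. Apply Theorem 3 and let $q\to\infty$. This proves item 1.

Under $\mathbb P_T(\emptyset,S+U/T)$, Lemma 1(a),(c) bounds the ratios in item 2 by $1+C\varepsilon_T^2$ w.h.p. If $p_1>p_{\lim}(S)$, then $\hat\lambda_1$ has a limit larger than $b$, while interlacing gives $\hat\lambda_{K+1}\le b+o_P(1)$. The largest of the first $K$ ratios is then bounded away from one w.h.p. ∎

*Proposition 2.* Apply Theorem 3 with $p=\emptyset$ and $p'=(p_1)$ to the event $\{\bar p_T\ge p_1\}$, and let $q\to\infty$. ∎

*Proposition 3.* Put $f_S=S/(\omega_+-S)$. The equation $\Psi(\omega_+)=c$ and formula (6) become
$$\int_0^1f_S^2=c,\qquad p_{\lim}(S)=\frac{c\,\omega_+}{1+\int_0^1f_S}.\tag{17}$$
The function $t\mapsto t/(\omega-t)$ increases on $(0,\omega)$, so $\omega_+(S')\ge\omega_+(S)$. Also $\int f_S>0$, and $\int f_{S'}\le\sqrt c$ by the Cauchy–Schwarz inequality. This proves the inequality.

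Let $\beta=\sqrt c/(1+\sqrt c)$. Both $S_k$ and $S_k'$ have maximum $1+1/k$, and they converge almost everywhere to $0$ and $\beta$ respectively. For fixed $\omega>1$, the two values of $\Psi(\omega)$ tend to $0$ and to $\beta^2/(\omega-\beta)^2<c$. Hence $\omega_+\to1$ in both cases.

It follows that $f_{S_k}\to0$ and $f_{S_k'}\to\sqrt c$ almost everywhere. These functions are bounded in $L^2$, so their integrals converge as well. Substitution in (17) gives the two limits. ∎

## 5. CONCLUSIONS

For colored Gaussian ARMA noise with a positive spectrum and $c\ne1$, the sample eigenvalues cannot separate sources below $p_{\lim}$ from arbitrary changes of order $1/T$ in the noise autocovariances. If only the lags up to $q$ are uncertain, a trace of the sources remains, and it is exponentially small in $q$. The threshold of [1] is therefore the exact limit for blind eigenvalue tests, and added noise can lower this limit by a factor approaching $1+\sqrt c$.

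The results let $T\to\infty$ before $q\to\infty$ and give no finite-sample rate. We have not determined the exact exponent in Theorem 3. The cases $c=1$ and $p_1=p_{\lim}$, spectra with zeros, and non-Gaussian noise are not covered.
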